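# Randomized Block Minimization without Separability: The Exact Price of Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic plus block separable convex terms, randomized block minimization converges at a rate governed by one number $\beta$, whatever the condition number $\kappa$. We ask what remains of this guarantee if the splitting is dropped and the inequality defining $\beta$ is imposed on the Hessian at every point. The answer depends on the number $n$ of blocks and the minibatch size $\tau$. If $n/\tau=\kappa^{\nu}$ with $\nu\ge 1/(4\tau(\tau+1))$, the worst-case number of passes over the blocks is $\kappa^{\gamma+o(1)}$ for an explicit exponent $\gamma(\beta,\nu)$. We prove matching upper and lower bounds. The exponent is below one exactly when $\nu<\beta/(1-\beta)$. Beyond this threshold, a Hessian that is almost block diagonal everywhere gives no polynomial advantage over an arbitrary one.

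## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^N} f(x), \tag{1}$$
where $f$ is smooth and strongly convex with condition number $\kappa$, and $x$ is divided into a large number $n$ of blocks. The method we study draws $\tau$ blocks at random and minimizes $f$ over them. We call $K=n/\tau$ iterations an *epoch*.

### 1.1 Block Structure

The randomized block cubic Newton method (RBCN) of Doikov and Richtárik [5] is designed for a nearly quadratic function plus block separable terms. Suppose that the first part is a quadratic with Hessian $\mathbf A\succeq\beta\operatorname{blockdiag}(\mathbf A)$, and that the separable terms are kept exact in the model. Then RBCN is exact block minimization, and Theorem 3 of [5] gives $O(\beta^{-1}\log(1/\varepsilon))$ epochs for all $\kappa$, $n$ and $\tau$.

Such an objective, if twice differentiable, satisfies
$$\nabla^2 f(x)\succeq\beta\operatorname{blockdiag}(\nabla^2 f(x))\qquad\text{for all }x. \tag{2}$$
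Section 6.4 of [5] discusses objectives for which no splitting is available. Condition (2) still makes sense for them, and it says that every local quadratic model of $f$ is easy. *How much of the global rate follows from (2) alone?*

### 1.2 Related Work

Without (2), randomized block descent takes $O(\kappa\log(1/\varepsilon))$ epochs [9, 11]. Accelerated variants replace $\kappa$ by $\sqrt\kappa$ [9]. The sharper rates of [5, 10] rely on matrices that bound the curvature uniformly in $x$.

Two papers come closest to our question. Hanzely et al. [8] remove separability from RBCN. Their local rate depends only on the Hessian at the solution, but their global linear rate contains $\kappa$ to the first power. Gower et al. [7] use a pointwise condition number similar to (2). In their complexity it is multiplied by a ratio that measures the variation of the Hessian, which (2) does not control.

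Global contraction of coordinate schemes has also been derived from correlation or cross-smoothness bounds relative to the minimizer [1, 2]. We know of no earlier result in which the exponent of $\kappa$ is determined as a function of $n/\tau$.

Our lower bound uses a chain of stages that unlock one another, a standard device (see [3]), and the tensor product feature map of [12]. The upper bound ends with a classical heat semigroup argument [6], and the lower bound uses a smoothed version of the production functions in [4].

### 1.3 Contributions

For $\beta\in(0,1)$ and $0<\nu<\beta/(1-\beta)$, let $a\in(0,1)$ be the unique solution of the first equation below, and define $\gamma$ by the second:
$$\nu=\frac{\beta a^2}{(1-\beta)\bigl(1+\beta(1-a)^2\bigr)},\qquad \gamma(\beta,\nu)=\frac{1-\beta(1-a)^2}{1+\beta(1-a)^2}. \tag{3}$$
For $\nu\ge\beta/(1-\beta)$ put $a=1$ and $\gamma=1$. With $n/\tau=\kappa^\nu$, we prove the following.

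- **Upper bound.** If $\nu\ge1/(4\tau(\tau+1))$, then $\kappa^{\gamma+o(1)}\log(1/\varepsilon)$ epochs suffice (Theorems 1 and 3). Neither the block sizes nor the regularity of the Hessian enter the bound.
- **Lower bound.** For every $\nu>0$, some smooth function satisfying (2) requires $\kappa^{\gamma-o(1)}$ epochs (Theorem 2).
- **A sharp threshold.** In the range of the upper bound, (2) improves the classical exponent if and only if $\nu<\beta/(1-\beta)$. In particular, the splitting assumed in [5] cannot be replaced by its pointwise consequence.

### 1.4 Contents

Sections 2 and 3 give the notation and assumptions. Section 4 describes the method, and Section 5 states and discusses the results. The proofs of the theorems are in the appendix.

## 2 Block Notation

We write $x=(x_{(1)},\dots,x_{(n)})$, with blocks of arbitrary sizes. For $S\subseteq[n]$, the vector $x_{[S]}$ agrees with $x$ on the blocks in $S$ and vanishes elsewhere. The operator $\operatorname{blockdiag}$ sets the off-diagonal blocks of a matrix to zero. Norms are Euclidean or spectral unless marked otherwise. We write $\mathbf 1$ for the all-ones vector and $\mathbf A[h]=\langle\mathbf Ah,h\rangle$.

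## 3 Assumptions

**Assumption 1 (Conditioning).** *The function $f$ is $C^2$, and $\mu\mathbf I\preceq\nabla^2f\preceq L\mathbf I$ with $\mu>0$ and $L/\mu\le\kappa$.*

**Assumption 2 (Pointwise coupling).** *Inequality (2) holds with $\beta\in(0,1)$.*

Assumption 2 is preserved by sums, translations and blockwise linear changes of variables. It holds for smooth block separable convex functions. It also holds, with $\beta=1/3$, for $\|x\|^4$, whose mixed second derivatives are unbounded.

We denote the minimizer by $x^*$ and put $\xi(x)=f(x)-f(x^*)$.

## 4 Sampling and Algorithm

We use $\tau$-nice sampling, so $S$ is uniform among the subsets of $[n]$ of size $\tau$. Let $x^S$ minimize $f$ over the points that agree with $x$ outside $S$.

> **Algorithm 1 (Randomized block minimization).** Choose $x^0$. For $t=1,2,\dots$, draw an independent $\tau$-nice set $S_t$ and put $x^t=(x^{t-1})^{S_t}$.

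Let $\mathcal P(x)=\mathbb E[f(x)-f(x^S)]$ be the expected progress of one step. The expected progress of two steps is $\mathcal P_2(x)=\mathcal P(x)+\mathbb E\,\mathcal P(x^S)$. The classical rate follows from this estimate.

**Lemma 1.** *Under Assumption 1, $\mathcal P(x)\ge\|\nabla f(x)\|^2/(2LK)\ge\xi(x)/(\kappa K)$.*

**Proof.** Compare $x^S$ with $x-L^{-1}(\nabla f(x))_{[S]}$, and use strong convexity. ∎

## 5 Convergence Results

### 5.1 Upper Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau\le n/2$. Choose $a\in(0,1)$ and $\zeta>0$ such that*
$$\alpha:=1-\beta+\beta a+\zeta\le\min\{1,\,a(\tau+1)\}.$$
*Put*
$$\Gamma=\frac{600}{\zeta}(eK)^{\alpha/a},\qquad \mathcal E=\kappa^{\frac{\alpha}{2-\alpha}}\Bigl(\frac{2\Gamma}{K}\Bigr)^{\frac2{2-\alpha}}.$$
*Then $\mathcal P_2(x)\ge\xi(x)/(K\mathcal E)$ for every $x$. Consequently, for $\varepsilon\in(0,\xi(x^0))$ and $\rho\in(0,1)$, after*
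$$T\ge2\Bigl\lceil K\mathcal E\log\frac{\xi(x^0)}{\varepsilon\rho}\Bigr\rceil$$
*iterations of Algorithm 1 we have $\mathbb P(\xi(x^T)\le\varepsilon)\ge1-\rho$.*

The parameters $a$ and $\zeta$ appear only in the analysis. The proof studies the decrease available when block $i$ may travel a fraction $s_i$ of its way to $x^*$. In the variables $\log s_i$, condition (2) becomes a linear differential inequality, which limits how fast that decrease can grow.

### 5.2 Lower Bound

In the next two theorems, $\beta\in(0,1)$ and $\nu>0$ are fixed. The triple $(\kappa,n,\tau)$ runs through any sequence with
$$\kappa\to\infty,\qquad n/\tau=\kappa^{\nu+o(1)}. \tag{4}$$

**Theorem 2.** *For every $\gamma'<\gamma(\beta,\nu)$ there is $c_0>0$ with the following property. For all large $\kappa$, there are a point $x^0\neq x^*$ and a $C^\infty$ function satisfying Assumptions 1 and 2 such that*
$$\mathbb E\,\xi(x^T)\ge c_0\,\xi(x^0)\qquad\text{for all }T\le\frac n\tau\,\kappa^{\gamma'}.$$
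*This function also satisfies $\nabla^2f\preceq\beta^{-1}\operatorname{blockdiag}(\nabla^2f)$ everywhere.*

The example is built from a function on which a few blocks can gain little, although many blocks together can gain much. On that function alone the method would soon escape, because the moved blocks accumulate. We therefore let each updated block record a fingerprint of the current state. A small perturbation cancels the benefit of its update once the fingerprint is out of date.

### 5.3 The Exact Exponent

Let $T^*$ be the least $T$ such that $\mathbb E\,\xi(x^T)\le\xi(x^0)/\kappa$ for all block sizes, all starting points and all $f$ satisfying Assumptions 1 and 2.

**Theorem 3.** *Assume (4), and assume that $\nu\ge1/(4\tau(\tau+1))$ or $\nu\ge\beta/(1-\beta)$. Then*
$$T^*=\frac n\tau\,\kappa^{\gamma(\beta,\nu)+o(1)}.$$

The hypothesis holds for every $\tau$ when $\nu\ge1/8$, and for every $\nu>0$ when $\tau$ is large.

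The exponent increases from $(1-\beta)/(1+\beta)$, as $\nu\to0$, to $1$ at the threshold. For $\beta=1/2$ it equals $7/9$ at $\nu=2/9$ and reaches $1$ at $\nu=1$. For $\beta=0.9$ and $\nu=0.37$ it is below $0.33$, so the plain method has a better guarantee there than the general accelerated bound $\sqrt\kappa$.

Below the threshold, enlarging the minibatch reduces the worst-case number of *epochs* by a power of $\kappa$. The worst-case speedup is therefore superlinear in $\tau$. Above the threshold it is linear, up to a factor $\kappa^{o(1)}$.

### 5.4 Scope

The results concern exact block minimization of smooth objectives. They do not cover a single cubic step per sample, and Theorem 2 is not a lower bound for all algorithms. Its blocks have very large dimension, so a better bound may hold for scalar blocks. We do not determine the exponent for all $\nu<1/(4\tau(\tau+1))$.

# Appendix

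## A Auxiliary Results

For functions of $\sigma\in\mathbb R^n$, let $\Delta$ be the Laplacian, and put
$$\partial=\sum_i\frac{\partial}{\partial\sigma_i},\qquad \mathcal L=\beta\Delta-\partial^2+(1-\beta)\partial.$$
With the parameters of Theorem 1 and $m=\tau+1$, define
$$b(\sigma)=\frac1{am}\log\sum_{|I|=m}\exp\Bigl(a\sum_{i\in I}\sigma_i\Bigr).$$
This function is convex and has bounded first and second derivatives. It satisfies $\nabla b\ge0$, $\partial b=1$ and $b(0)\ge0$.

**Lemma 2.** *In the setting of Theorem 1, fix $x$ and $\delta\in(0,1]$, and write $\xi=\xi(x)$. There is a smooth function $y$ on $\mathbb R^n$, with bounded derivatives, such that:*

1. *$0\le y\le\xi$, $\nabla y\ge0$, $\partial y\le y$, and $y(t\mathbf 1)=\xi$ for $t\ge1+\log(1/\delta)$;*
2. *$\mathcal Ly\ge0$;*
3. *$y\le\mathcal B:=8\bigl(\mathcal P_2(x)+\kappa\delta^2\xi/K\bigr)$ wherever $b\le0$.*

**Proof.** Let $d=x^*-x$. For $s\in(0,\infty)^n$ put
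$$E(\theta)=f(x)-f\Bigl(x+\sum_i\theta_id_{[\{i\}]}\Bigr),\qquad z(s)=\max_{0\le\theta\le s}E(\theta).$$
The function $z$ is concave and nondecreasing, takes values in $[0,\xi]$, and equals $\xi$ for $s\ge\mathbf 1$. Concavity and nonnegativity give $z(ts)\le tz(s)$ for $t\ge1$.

Let $\bar z$ be the average of $z$ over all permutations of its arguments. Define $y(\sigma)=\mathbb E\,\bar z(\delta e^{\sigma-U})$, where $U$ has a smooth density supported in $[0,1]^n$. Part 1 follows, and $y(\sigma)\le\bar z(\delta e^\sigma)$.

For part 2, let $z_\epsilon$ be defined like $z$, with $\epsilon\sum_i(\sqrt{\theta_i}+\sqrt{s_i-\theta_i})$ added to $E$. The maximizer is interior and nondegenerate. By the implicit function theorem $z_\epsilon$ is $C^2$, and
$$-\nabla^2z_\epsilon[u]=\min_v\Bigl\{\mathbf Q[v]+\sum_i\bigl(p_iv_i^2+q_i(u_i-v_i)^2\bigr)\Bigr\}.$$
Here $p_i,q_i>0$, and $\mathbf Q=-\nabla^2E$ at the maximizer. By (2), $\mathbf Q[v]\ge\beta\sum_i\mathbf Q_{ii}v_i^2$. Hence
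$$-\nabla^2z_\epsilon[u]\ge\beta\sum_i\min_{v_i}\bigl\{(\mathbf Q_{ii}+p_i)v_i^2+q_i(u_i-v_i)^2\bigr\}\ge-\beta\sum_i(\nabla^2z_\epsilon)_{ii}u_i^2.$$
The last inequality follows by applying the formula for $-\nabla^2z_\epsilon$ to the $i$th component of $u$ and restricting $v$ to that coordinate.

Taking $u=s$ gives $\mathcal L[z_\epsilon(\delta e^\sigma)]\ge0$. Since $z_\epsilon\to z$ locally uniformly, the same holds for $z$ in the sense of distributions. Permutation and convolution preserve the inequality.

For part 3, suppose $b(\sigma)\le0$ and put $s=e^\sigma$. Discard the $\tau$ largest coordinates of $s$. Each remaining coordinate is at most $1$, since otherwise one term in the definition of $b$ would exceed $1$.

We claim that the remaining numbers $s_i^a$ sum to at most $2m$. Otherwise we could greedily form $m$ disjoint groups of them, each with sum in $(1,2]$. Expanding the product of these sums would give $b>0$. As $s_i\le s_i^a$, the remaining $s_i$ also sum to at most $2m$.

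For any $S$, the gradient at $x^S$ vanishes on the blocks in $S$. Convexity therefore gives
$$z(\delta s)\le f(x)-f(x^S)+\delta\sum_{i\notin S}s_i\bigl|\langle(\nabla f(x^S))_{(i)},d_{(i)}\rangle\bigr|.$$
Permute $s$ at random, and let $S$ be the positions of the discarded coordinates. Then $S$ is $\tau$-nice. Given $S$, each other coordinate has mean at most $2m/(n-\tau)\le8/K$. Thus
$$y(\sigma)\le\mathcal P(x)+\frac8K\,\mathbb E\bigl[\delta\|d\|\,\|\nabla f(x^S)\|\bigr].$$
By Lemma 1 and strong convexity, the quantity in brackets is at most
$$\frac{\|\nabla f(x^S)\|^2}{2L}+\frac{L\delta^2\|d\|^2}2\le K\mathcal P(x^S)+\kappa\delta^2\xi.\qquad∎$$

**Lemma 3.** *In the setting of Lemma 2, $\;\xi\le10e^2\zeta^{-1}(eK)^{\alpha/a}\delta^{-\alpha}\mathcal B$.*

**Proof.** Let $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$, with $\chi(u-1)=6u^5-15u^4+10u^3$ for $u\in[0,1]$. Then $\chi$ is $C^2$ and nondecreasing, and $|\chi''|+2\chi'\le10$. We have
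$$\mathcal L(\chi(b)y)=\chi\mathcal Ly+y\chi''(\beta\|\nabla b\|^2-1)+y\chi'(\beta\Delta b+1-\beta)+2\beta\chi'\langle\nabla b,\nabla y\rangle-2\chi'\partial y.$$
The first, third and fourth terms are nonnegative, and $\|\nabla b\|\le1$. So the expression is at least $-10\mathcal B$ on $\{-1\le b\le0\}$, and it is nonnegative elsewhere.

Define
$$Y(\sigma)=\int_{\mathbb R}\chi(b(\sigma)+t)\,y(\sigma+t\mathbf 1)\,e^{-\alpha t}\,dt.$$
The function $Y$ and its first two derivatives are $O(e^{\alpha b})$, and $\partial Y=\alpha Y$. Applying $\mathcal L$ under the integral yields
$$\Delta Y-\lambda Y\ge-\frac{10e\mathcal B}{\beta}e^{\alpha b},\qquad\lambda=\frac{\alpha(\alpha-1+\beta)}\beta=\alpha a+\frac{\alpha\zeta}\beta. \tag{5}$$

Let $W_r\sim\mathcal N(0,2r\mathbf I)$. Since $\alpha\le am$, Jensen's inequality gives
$$\mathbb E\,e^{\alpha b(W_r)}\le\Bigl(\tbinom nm e^{ma^2r}\Bigr)^{\alpha/(am)}\le(eK)^{\alpha/a}e^{\alpha ar}.$$
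Hence $V(r)=e^{-\lambda r}\,\mathbb E\,Y(W_r)$ tends to zero as $r\to\infty$. The heat equation and (5) give
$$V'(r)\ge-\frac{10e\mathcal B}\beta(eK)^{\alpha/a}e^{-\alpha\zeta r/\beta}.$$
Integrating, we obtain $Y(0)\le10e\mathcal B(eK)^{\alpha/a}/(\alpha\zeta)$. On the other hand, part 1 of Lemma 2 gives $Y(0)\ge\xi\delta^\alpha/(e\alpha)$. ∎

The next lemma supplies the basic piece of the lower bound. Part 2 says that a few coordinates cannot get far. Part 3 says that many can.

**Lemma 4.** *Let $a\in(0,1)$, $A=1-\beta(1-a)^2$ and $c>\beta a^2/(1-\beta)$. There are $\beta'\in(\beta,1)$ and $C\ge1$ such that, for every integer $K\ge1$, some smooth $Z:\mathbb R^K\to\mathbb R$ has the following properties.*

1. *At every point, $0\le\partial_iZ\le1$ and $\beta'\mathbf D\preceq-\nabla^2Z\preceq\mathbf D$ for some diagonal matrix $0\preceq\mathbf D\preceq C\mathbf I$.*
2. *If at most $k\ge1$ coordinates of $x$ are nonzero and $x_i\ge Ck^{1/c}$, then $\partial_iZ(x)=0$.*
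3. *Let $\sigma\ge2$. If at least $C\sigma^c$ indices $l$ satisfy $\max\{x_l,2\}\ge\sigma$, then $\partial_iZ(x)\ge\sigma^{A-1}/C$ whenever $x_i\le2\sigma$.*
4. *We have $-2K\le Z(0)\le0$ and $Z(x)\le\sum_i(3+|x_i|)^A$. For $R\ge3$, $Z(R\mathbf 1)\ge KR^A/C-R^{A+c}$.*

**Proof.** At $c=\beta a^2/(1-\beta)$ we have the identity
$$(1-\beta)(1-p)(c+p)-p(A-p)=\beta(p-a)^2.$$
For our larger $c$, the left side is positive on $[0,A]$, because $A<1$. Put
$$X=p(A-p),\qquad U=p(1-p),\qquad V=(A-p)(c+p).$$
By compactness, there are $\beta'\in(\beta,1)$ and $q_0\in(0,1)$ such that, on $[0,A]$,
$$(1-\beta')UV-X^2\ge2q_0X,\qquad(1-\beta')(U+V)\ge q_0.$$
It follows that
$$(X+q)^2\le(1-\beta')(U+q)(V+q)\qquad(0\le p\le A,\ 0\le q\le q_0). \tag{6}$$

Let $\eta$ be the convolution of $A\min\{u,0\}$ with an even smooth density that is positive exactly on $(-b_0,b_0)$. Choose $b_0\ge1$ and the density so that $-\eta''\le q_0$. For $s\in(0,\infty)^K$, set $B=A+c$ and
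$$G(s_i,\ell)=\ell^Ae^{\eta(\log(s_i/\ell))},\qquad Z_0(s)=\max_{\ell>0}\Bigl\{\sum_iG(s_i,\ell)-\ell^B\Bigr\}.$$
Note that $G(s_i,\ell)\le\min\{s_i,\ell\}^A$ and $Z_0\ge0$.

Write $G_i=G(s_i,\ell)$. Let $p_i=\eta'$ and $q_i=-\eta''$ at $\log(s_i/\ell)$, and let $X_i,U_i,V_i$ correspond to $p_i$. Stationarity in $\log\ell$ reads
$$\sum_i(A-p_i)G_i=B\ell^B. \tag{7}$$
At any solution, the second derivative in $\log\ell$ is $-\sum_i(V_i+q_i)G_i<0$. The first derivative is positive for small $\ell$ and negative for large $\ell$. So the maximizer is unique and smooth in $s$.

Differentiation gives $\partial_iZ_0=p_iG_i/s_i$ and, with $u_i=h_i/s_i$,
$$-\nabla^2Z_0[h]=\sum_i(U_i+q_i)G_iu_i^2-\frac{\bigl(\sum_i(X_i+q_i)G_iu_i\bigr)^2}{\sum_i(V_i+q_i)G_i}.$$
By (6) and the Cauchy–Schwarz inequality, this lies between $\beta'$ times the first sum and the first sum.

To extend the function to $\mathbb R^K$, take a smooth convex $\omega\ge\max\{t,2\}$ that equals $\max\{t,2\}$ outside $[1,3]$. Put
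$$Z(x)=Z_0(\omega(x_1),\dots,\omega(x_K))-\sum_i(\omega(x_i)-x_i).$$
For $s\ge2\cdot\mathbf 1$ we have $\partial_iZ_0\in[0,1]$. Thus $\partial_iZ=\omega'\partial_iZ_0+1-\omega'$ lies in $[\partial_iZ_0,1]$. The matrix $-\nabla^2Z$ is a diagonal rescaling of $-\nabla^2Z_0$ plus the diagonal matrix with entries $(1-\partial_iZ_0)\omega''\ge0$. This proves part 1. Part 4 follows from the bounds on $G$ and $Z_0$, and from the choice $\ell=R$.

For part 2, suppose $\ell>2e^{b_0}$. Every zero coordinate then has $p_i=A$, so (7) gives $B\ell^B\le kA\ell^A$. In all cases, therefore, $\ell\le\max\{2e^{b_0},k^{1/c}\}$. The derivative $\partial_iZ$ vanishes when $x_i\ge\max\{3,e^{b_0}\ell\}$.

For part 3, suppose $\ell<\sigma$. Each of the given indices contributes at least $\frac A2e^{\eta(0)}\ell^A$ to (7), which is impossible for large $C$. Hence $\ell\ge\sigma$. Since $G(\cdot,\ell)$ is concave and $\omega(x_i)\le2\sigma$,
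$$\partial_iZ\ge\partial_sG(2\sigma,\ell)=\eta'(u)e^{\eta(u)-Au}(2\sigma)^{A-1},\qquad u=\log(2\sigma/\ell)\le\log2.$$
The factor $\eta'(u)e^{\eta(u)-Au}$ is nonincreasing and positive at $\log2$. ∎

## B Proof of Theorem 1

Since $80e^2<600$, Lemmas 2 and 3 give
$$\xi\le\Gamma\delta^{-\alpha}\bigl(\mathcal P_2(x)+\kappa\delta^2\xi/K\bigr).$$
As $\alpha\ge a$, we have $\Gamma\ge K$. We may therefore choose $\delta\le1$ with $\delta^{2-\alpha}=K/(2\Gamma\kappa)$. The second term on the right becomes $\xi/2$, and so
$$\mathcal P_2(x)\ge\frac{\delta^\alpha\xi}{2\Gamma}=\frac{\kappa\delta^2\xi}K=\frac\xi{K\mathcal E}.$$
Iterate over pairs of steps and apply Markov's inequality. ∎

## C Proof of Theorem 2

Take $a$ slightly below the value in (3), and let $A=1-\beta(1-a)^2$. Take $c$ slightly above $\beta a^2/(1-\beta)$, and a small $\epsilon\in(0,A/2)$, so that
$$\frac{c+\epsilon}{2-A}<\nu,\qquad\frac{A-2\epsilon}{2-A}>\gamma'.$$
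In this section $K=\lfloor n/\tau\rfloor$. We first build a function of $K$ blocks. With $Z$, $\beta'$ and $C$ from Lemma 4, and a large constant $C'$, put
$$R=(\kappa/C')^{\frac1{2-A}},\quad \mu_0=\frac{R^{A-2}}{3C},\quad\lambda=R^{A-\epsilon},\quad J=\lfloor R^{A-2\epsilon}\rfloor,\quad k=\lceil\log^2\kappa\rceil.$$
We also need the integers
$$H=\Bigl\lfloor\frac K{2k}\Bigr\rfloor,\quad Q=\Bigl\lfloor\frac K{k^4}\Bigr\rfloor,\quad W=\Bigl\lfloor\frac K{k^7}\Bigr\rfloor,\quad n_0=\lceil CR^c\rceil+k,\quad\Lambda=kW+kn_0\lceil\log_2R\rceil.$$
For large $\kappa$ we have $K\ge R^{c+\epsilon}$, and hence
$$W\ge\sqrt K,\qquad\Lambda\le Q/k-1,\qquad2\Lambda+k(Q+1)\le H. \tag{8}$$
Below, $\tilde O$ hides powers of $\log\kappa$. All estimates are uniform over the whole space.

### C.1 The Function

Block $i$ consists of scalars $x_{0,i},\dots,x_{J,i}$ and a vector $w_i$. We call $x_j=(x_{j,i})_{i\le K}$ *stage* $j$. Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

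**Flags and gates.** Put
$$r_{j,i}=1-\vartheta\Bigl(\frac{4x_{j,i}}R-1\Bigr),\qquad X_j=\sum_ir_{j,i},\qquad g_j=\vartheta\Bigl(\frac{X_{j-1}-Q}W\Bigr).$$
The flag $r_{j,i}$ is $0$ for $x_{j,i}\le R/4$ and $1$ for $x_{j,i}\ge R/2$. By (8), the first two derivatives of $g_j$ with respect to $r$ are $O(1)$.

**Fingerprint.** Let
$$P(r)=\bigotimes_{j,i}\bigl(\cos\tfrac\pi2r_{j,i},\ \sin\tfrac\pi2r_{j,i}\bigr),\qquad\text{so that}\quad\langle P(r),P(r')\rangle=\prod_{j,i}\cos\tfrac\pi2(r_{j,i}-r'_{j,i}).$$
These are unit vectors. Two of them are orthogonal if some flag is $0$ in one and $1$ in the other. Differentiating the product shows that the first and second derivatives of $P$ in a unit direction have norms at most $\pi/2$ and $\sqrt3\,\pi^2/4$. Each $w_i$ lies in the same space as $P$.

**Memory.** Choose a smooth function $\varphi$ on $[0,\infty)$ with $\varphi'>0$ such that $\varphi(t)=2t$ on $[0,1]$, $\varphi(t)>t$ on $(0,2.2)$, and $\varphi(t)=t$ for $t\ge2.2$. Put
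$$M(v)=\int_{\|v\|}^\infty(\varphi(t)-t)\,dt.$$
We choose $\varphi$ so that $M(v)=\exp(-1/(2.2-\|v\|))$ for $\|v\|$ just below $2.2$. Then
$$\|\nabla M\|^2=O(M),\qquad\|\nabla M\|+\|\nabla^2M\|=O\bigl((M+1/K)\log^4K\bigr). \tag{9}$$
The first bound holds for every nonnegative function with bounded Hessian. For the second, treat the cases $2.2-\|v\|\ge1/(2\log K)$ and $2.2-\|v\|<1/(2\log K)$ separately.

For a unit vector $P$, consider
$$w\mapsto\tfrac12\|w\|^2-M(w-2P). \tag{10}$$
Its Hessian has eigenvalues $\varphi'(t)$ and $\varphi(t)/t$, where $t=\|w-2P\|$. They lie between two positive absolute constants. Since $\varphi(1)=2$, the minimizer is $w=P$.

**Offsets.** Let $M_i=M(w_i-2P(r))$ and $\bar M=\sum_iM_i$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(t)=\vartheta(\log_kt-3)$. Thus $\Theta'=1$ on $[0,k^3]$, $\Theta'=0$ on $[k^4,\infty)$, and $t|\Theta''(t)|=O(1/\log k)$. Define $v\in\mathbb R^K$ by
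$$v_i=k^{3/c}\,\Theta'(\bar M)\,M_i.$$

The objective is
$$f=\frac{\mu_0}2\|x_0-R\mathbf 1\|^2+\sum_{j=1}^J\Bigl(\frac{\mu_0}2\|x_j\|^2-Z(x_j+g_jv)\Bigr)+\lambda\Bigl(\frac12\|w\|^2-\Theta(\bar M)\Bigr). \tag{11}$$
We start with all $x_{j,i}=0$ and $\|w_i\|=5$.

### C.2 The Assumptions Hold

Regard $\Theta(\bar M)$ and $g_jv$ as functions of $(r,w)$. They are locally constant where $\bar M>k^4$. Elsewhere, (9) gives $\sum_i(M_i+\|\nabla M_i\|+\|\nabla^2M_i\|)=\tilde O(1)$. Consequently,
$$\Theta(\bar M),\ g_jv,\ \text{and their first two derivatives in }(r,w),\ \text{are }\tilde O(1). \tag{12}$$
Here directions are measured in $\ell_2$, and values of $g_jv$ in $\ell_1$.

For a direction $h=(h_x,h_w)$, let $\|h\|_*^2=\mu_0\|h_x\|^2+\lambda\|h_w\|^2$. The first two derivatives of $r$ along $h$ have norms $O(\|h_x\|/R)$ and $O(\|h_x\|^2/R^2)$. Let $\mathbf Z_j=-\nabla^2Z(x_j+g_jv)$, and define
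$$\mathbf H[h]=\mu_0\|h_x\|^2+\sum_{j\ge1}\mathbf Z_j[h_{x_j}]+\lambda\sum_i\bigl(\mathbf I-\Theta'(\bar M)\nabla^2M(w_i-2P)\bigr)[h_{w_i}].$$
The bounds for (10) and $0\le\Theta'\le1$ give $\mathbf H[h]=\Omega(\|h\|_*^2)$.

We claim that $\nabla^2f[h]=(1+o(1))\mathbf H[h]$. Both $J/\lambda$ and $\lambda/(\mu_0R^2)$ are $O(R^{-\epsilon})$, and the difference consists of three kinds of terms.

- The term with $\Theta''$ and two derivatives in $w$ is $O(\lambda\|h_w\|^2/\log k)$, by the first bound in (9).
- The terms of $\lambda\Theta(\bar M)$ with a derivative in $x$ are $\tilde O(\lambda)(\|h_w\|\|h_x\|/R+\|h_x\|^2/R^2)$. This is $o(\|h\|_*^2)$.
- Let $\dot v_j$ and $\ddot v_j$ be the first two derivatives of $g_jv$ along $h$. By (12) and Lemma 4(1), both $\sum_j\mathbf Z_j[\dot v_j]$ and $\sum_j|\langle\nabla Z,\ddot v_j\rangle|$ are $\tilde O(J/\lambda)\|h\|_*^2$. By Cauchy–Schwarz, the cross terms $2\sum_j\langle\mathbf Z_jh_{x_j},\dot v_j\rangle$ are then $o(\mathbf H[h])$.

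This proves the claim. By Lemma 4(1), at each point there is a block diagonal matrix $\mathbf D$ with
$$(\beta'-o(1))\mathbf D\preceq\nabla^2f\preceq(1+o(1))\mathbf D.$$
The same bounds hold for $\operatorname{blockdiag}(\nabla^2f)$. This gives (2) and the reverse inequality in the theorem.

In the variables $(x,\sqrt\lambda\,w)$, the eigenvalues of the Hessian lie between $\Omega(\mu_0)$ and $O(1)$. So Assumption 1 holds if $C'$ is large. This rescaling affects neither (2) nor the algorithm, and we continue in the original variables.

### C.3 The Trajectory

Consider a sequence of nonempty sets $S_t\subseteq[K]$. Call step $t$ *fresh* if $S_t$ contains a block absent from the previous $H$ sets. Call the sequence *regular* if $|S_t|\le k$ for all $t$ and any $k$ consecutive steps include a fresh one.

A finite regular sequence can be continued by fresh singletons, so we consider infinite ones. In a regular sequence, any $kq\le H$ consecutive steps sample at least $q$ distinct blocks.

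By (12), after a step every updated block $i$ satisfies
$$\mu_0x_{j,i}=\partial_iZ(x_j+g_jv)+e_{j,i}\quad(j\ge1),\qquad\mu_0(x_{0,i}-R)=e_{0,i}, \tag{13}$$
$$w_i-\Theta'(\bar M)\nabla M(w_i-2P)=\tilde O(J/\lambda)=o(1). \tag{14}$$
The term $e_{j,i}$ comes from differentiating through $r_{j,i}$. It vanishes unless $R/4\le x_{j,i}\le R/2$, and it is always $\tilde O(\lambda/R)=o(\mu_0R)$.

**Growth.** Suppose that $j\ge1$ and that $g_j=0$ from some time on. Let $2\le\sigma\le R$, and suppose that $n_0$ blocks satisfy $\max\{x_{j,i},2\}\ge\sigma$.

At least $C\sigma^c$ of these blocks are untouched by the next step. If an updated block had $x_{j,i}\le2\sigma$, Lemma 4(3) would give $\partial_iZ\ge R^{A-1}/C=3\mu_0R$, contradicting (13). So every updated block has $x_{j,i}>2\sigma$.

The hypothesis therefore persists, and after $kn_0$ steps it holds with $\min\{2\sigma,R\}$ in place of $\sigma$. It always holds for $\sigma=2$. After $kn_0\lceil\log_2R\rceil$ steps it holds for $\sigma=R$.

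**Ripe stages.** Stage $0$ is always called *ripe*. Stage $j\ge1$ is ripe if stage $j-1$ is ripe, $X_{j-1}\ge Q+W$, and at least $n_0$ blocks have $x_{j,i}\ge R$.

By (13), the growth argument and induction on $j$, a ripe stage stays ripe. Moreover, every later update of a block sets its flag in that stage to $1$. In particular, $X_j$ never decreases once stage $j$ is ripe.

**The invariant.** Put $t_0=0$, and let $t_j$ be the first time at which $X_{j-1}>Q$. We prove the following for all $t\le t_J$:

- (a) $x_j^t=0$ for every $j$ with $t<t_j$;
- (b) $\|w_i^t-P(r^t)\|\le0.03$ for every $i\in S_t$.

At $t=0$, (a) holds and (b) is vacuous. Assume both up to a time $t<t_J$. A step changes at most $k$ blocks, so (a) and (8) give
$$t_j\ge t_{j-1}+Q/k-1\ge t_{j-1}+\Lambda\qquad\text{whenever }t_j\le t. \tag{15}$$

Call step $s\le t$ a *$j$-step* if stage $j$ is ripe before it and $s\le t_j+H$. A fresh $j$-step updates a block that was not sampled at steps $t_j,\dots,s-1$. By (a), the flag of that block in stage $j$ was $0$ at all earlier times. It equals $1$ from time $s$ on.

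We next show, by induction on $j$, that
$$t_j+\Lambda\le t\ \Longrightarrow\ \text{stage $j$ is ripe at time $t_j+\Lambda$, and }\ t_{j+1}\le t_j+\Lambda+k(Q+1). \tag{16}$$
The second conclusion follows from the first, because $k(Q+1)$ steps sample $Q+1$ distinct blocks. The first is trivial for $j=0$.

For $j\ge1$, the induction hypothesis, (15) and (8) show that $t_j+1,\dots,t_j+kW$ are $(j-1)$-steps. At least $W$ of them are fresh. Hence $X_{j-1}\ge Q+W$ and $g_j=0$ from time $t_j+kW$ on. The growth argument now proves (16).

Every step $s\le t$ is a $j$-step for some $j$. Indeed, if $s\le\Lambda$, take $j=0$. Otherwise take the largest $j$ with $t_j+\Lambda<s$. Then $j<J$, and $s\le t_{j+1}+\Lambda\le t_j+H$ by (16) and (8).

Now consider step $t+1$. Suppose block $i$ was last updated at a step $s\le t-k$. A fresh step occurs in $(s,t]$, so some flag is $0$ at time $s$ and $1$ at time $t+1$. Thus $P(r^s)\perp P(r^{t+1})$, and (b) gives
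$$\|w_i-2P(r^{t+1})\|\ge\sqrt5-0.03>2.2.$$
So $M_i=0$ at time $t+1$. The same holds for blocks that have never been updated.

At most $k(k+1)$ blocks remain, including those of $S_{t+1}$. Therefore $\bar M\le k^3$ and $\Theta'(\bar M)=1$. Equation (14) and the strong convexity of (10) give (b) at time $t+1$.

For $i\in S_{t+1}$ it follows that $M_i=\Omega(1)$, and so $v_i\ge C(k(k+1))^{1/c}$. Let $t+1<t_j$. Then $g_j=1$, and $x_j+v$ has at most $k(k+1)$ nonzero coordinates.

A negative value of $x_{j,i}$ contradicts (13), because $\partial_iZ\ge0$ and $e_{j,i}=0$. A positive value gives $\partial_iZ=0$ by Lemma 4(2). Then $\mu_0x_{j,i}=e_{j,i}$, which is impossible by the two properties of $e_{j,i}$. This proves (a) and completes the induction.

**The residual.** By (15) and (a), at least $J/2$ of the stages $1,\dots,J$ are still zero after
$$T_0=\Bigl\lfloor\frac{JK}{3k^5}\Bigr\rfloor$$
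steps. By (12) and Lemma 4(1), deleting $v$ and $\Theta$ from (11) changes $f$ by $\tilde O(\lambda)$ everywhere. The resulting function is separable across stages.

By Lemma 4(4), moving a zero stage to $R\mathbf 1$ lowers this function by $\Omega(KR^A)$. The same part bounds its initial residual by $O(JKR^A)$. Along every regular sequence, therefore, a constant fraction of the initial residual of $f$ remains for $T_0$ steps.

### C.4 Random Sampling

Form $\tau$ disjoint groups of $K$ blocks, and put one copy of (11) on each group. Give each leftover block a single variable $u$ with cost $u^2/2$, starting at zero. The sum of all these functions has the required Hessian bounds, and block minimization acts on each group separately.

Fix a group, and consider its intersections with the first $T_0$ samples. One intersection has more than $k$ elements with probability at most $\binom Kk(\tau/n)^k\le1/k!$.

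Given their sizes, the intersections are independent uniform subsets. Discard the empty ones. If all sizes are at most $k$, the previous $H$ sets cover at most $K/2$ blocks. Each step is then fresh with conditional probability at least $1/2$.

The sequence is therefore regular with probability at least $1-T_0(1/k!+2^{-k})=1-o(1)$. Summing the expected residuals of the groups gives $\mathbb E\,\xi(x^T)\ge c_0\xi(x^0)$ for all $T\le T_0$. Finally,
$$T_0=\frac n\tau\,\kappa^{\frac{A-2\epsilon}{2-A}+o(1)}\ge\frac n\tau\,\kappa^{\gamma'}.\qquad∎$$

## D Proof of Theorem 3

Theorem 2 gives the lower bound, since $1/\kappa<c_0$ for large $\kappa$. If $\nu\ge\beta/(1-\beta)$, Lemma 1 gives the upper bound.

Otherwise, take $a<1$ from (3). Apply the arithmetic–geometric mean inequality to $\tau+1-\beta=(\tau+1)(1-\beta)+\tau\beta$. Together with (3), this gives
$$\frac{\beta a^2}{1-\beta}>\nu\ge\frac1{4\tau(\tau+1)}\ge\frac{\beta(1-\beta)}{(\tau+1-\beta)^2}.$$
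Hence $a(\tau+1)>1-\beta+\beta a$, with a margin that increases with $\tau$. For large $\kappa$, Theorem 1 therefore applies with $\zeta=1/\log\kappa$.

Write $u=1-a$. Then $\alpha\to1-\beta u$ and $\alpha/a-1\to(1-\beta)u/a$. By (3),
$$\frac{\log\mathcal E}{\log\kappa}\ \longrightarrow\ \frac1{1+\beta u}\Bigl(1-\beta u+\frac{2\beta u(1-u)}{1+\beta u^2}\Bigr)=\frac{1-\beta u^2}{1+\beta u^2}=\gamma(\beta,\nu).$$
Since $T^*\le2\lceil K\mathcal E\log\kappa\rceil$, the proof is complete. ∎
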